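# Automata Learning with Uncontrollable Non-determinism

Claude

*Autonomous unpublished manuscript*

**Abstract** Active automata learning needs a system that is finite-state on every input, including the inputs that the learner pieces together itself. We drop this requirement. The system may be any fixed function of the input word. The learner must agree with it on each of its *cores*: partial $n$-state automata that are right wherever they give an answer. The learner is not told where a core applies, and error is measured on random inputs of length at most $m$ from an arbitrary distribution. As in alphabet abstraction refinement, a model may classify pieces of its input, here of up to $h<m$ symbols, by experiments. Over countable alphabets, $n^{\Theta(m/h)}$ examples and experiments are necessary and sufficient for error $1/4$ when $n\ge 64m^2$, and polynomial time suffices when $m/h$ is bounded. Over a finite alphabet $\Sigma$, a model that needs no further experiments can be learned to error $\varepsilon$ in time $(n|\Sigma|/\varepsilon)^{O(m^{2/3})}$, whereas polynomial time is impossible under standard cryptographic assumptions. Both lower bounds already hold for a finite automaton behind a wrapper that controls one Boolean input parameter.

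## 1 Introduction

Active automata learning [2] builds models of black-box components from experiments. Its guarantees rest on a global assumption: seen through the test wrapper, the component behaves like a deterministic finite automaton on all input words. Components are rarely designed to meet this assumption. A protocol entity may follow a small state machine as long as its peer follows the protocol, while a message sent in the wrong phase exposes a counter, a buffer or a race. The learner cannot avoid such inputs, because it recombines prefixes and suffixes without knowing the protocol.

Howar, Steffen and Merten [12] removed one cause of this trouble. When the wrapper merges symbols that the system treats differently, their *alphabet abstraction refinement* splits the class and describes the parts by experiments, called witnesses. This cures *controllable* non-determinism, and it terminates if the whole system has a regular deterministic abstraction. Their larger aim, regular extrapolation, is to obtain finite-state views of systems that need not be finite-state. What can be guaranteed when no refinement helps, because the behavior is not regular or the offending parameter is out of the learner's reach?

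In this paper we answer this question for prediction on random inputs of length at most $m$. We give a learner that assumes only that the system's answer is determined by the input word. For every $n$-state partial automaton that agrees with the system, the learned model is unlikely to err inside that automaton's domain. Outside the domain, the answers to the learner's queries may be misleading and carry no warning.

- With witnesses that test up to $h<m$ symbols at a time, $(nm/\varepsilon)^{O(m/h)}$ examples and experiments give error $\varepsilon$, whatever the alphabet. A second version runs in polynomial time when $m/h$ is bounded.
- The exponent $m/h$ is optimal up to a constant factor for $n\ge64m^2$. This lower bound is unconditional and uses a large finite alphabet.
- For a fixed alphabet, and $n$ and $1/\varepsilon$ polynomial in $m$, we obtain a stand-alone model in time $2^{O(m^{2/3}\log m)}$. Under standard cryptographic assumptions, polynomial time is impossible.

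The key is to stop interpreting single observations. Two differing outputs prove nothing, since either experiment may have left the finite-state part. Instead, the learner splices many examples together and looks for finite-state explanations of the resulting table. It need not find the right explanation, because any two of them almost agree where both apply.

*Related Work:* Later work on abstraction treats state-local classes [13], data parameters [1] and symbolic guards [5]. It assumes that the whole system belongs to the model class. Wrong answers to membership queries have been handled when there are few of them [4], and when they are independent noise and inputs are uniform [18]. Here they may cover almost all words and be chosen maliciously. Algorithms for separating automata [8,15] rely on a teacher that says "don't care" outside the domain. Closest in spirit are the unreliable boundary queries of Blum et al. [7], studied for geometric and propositional concepts. In distribution-free agnostic learning, membership queries do not help at all [9]. They help here because a core is right on its entire domain, and not just on typical inputs. For our setting we know of no earlier subexponential algorithm.

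We use the leave-one-out argument of [11], and the clique inequalities of Lovász's theta body [10,16] in the form of a moment relaxation [14]. The cryptographic bound builds on [3] and on the repeated-input encoding of [17].

*Outline:* Section 2 defines cores and states the two main consequences of our theorems. Section 3 presents the learner. Section 4 proves the lower bounds along an example protocol, and Section 5 concludes.

## 2 Finite-State Cores of Arbitrary Systems

Let $\Sigma$ be a countable input alphabet. What a learner sees of a system through its wrapper is a *behavior* $f:\Sigma^*\to\{0,1\}$, the last output produced on each input word after a reset. We assume nothing about $f$. A larger finite output alphabet $\Omega$ is handled by learning the indicator of each output to error $\varepsilon/|\Omega|$.

Random answers are covered as long as they are drawn independently, with a distribution that depends only on the input word. If answers are cached, they are those of a function $f$ drawn in advance. A wrapper that adapts to earlier experiments is not covered.

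**Definition 1 (Core).** *A partial automaton is a tuple $A=\langle Q,I,\Delta,\lambda\rangle$ where*

- *$Q$ is a finite set of states and $I\subseteq Q$ is the set of initial states,*
- *$\Delta\subseteq Q\times\Sigma\times Q$ is the transition relation, and*
- *$\lambda$ is a partial function from $Q$ to $\{0,1\}$.*

*A run is complete if it starts in $I$ and ends in a state where $\lambda$ is defined. The domain $\operatorname{dom}A$ is the set of words that have a complete run. We call $A$ a core of $f$ if every complete run on every word $w$ ends in a state with output $f(w)$.*

A core is *deterministic* if it has one initial state and $\Delta$ is a partial function. Every core brings its own finite alphabet abstraction, which merges symbols with the same transitions. The setting of [12] is the case of a deterministic core with domain $\Sigma^*$.

### 2.1 A Sketch of Learning with Witnesses

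A finite model cannot list the classes of infinitely many unstructured symbols. The models of [12] therefore store contexts $(p,d)$, and they classify a symbol $c$ by running $p\,c\,d$ on the system. We allow longer pieces in place of $c$.

**Definition 2 (Model).** *A witness is a pair $(p,d)$ of words. A model $H$ of span $h$ consists of a finite set $W$ of witnesses and a decision rule. On input $w$ it may run experiments $p\,u\,d$, where $(p,d)\in W$ and $u$ is a factor of $w$ of length at most $h$. It computes its prediction $H(w)$ from $w$ and the outcomes. A model that runs no experiments is stand-alone.*

The models of [12] have span 1. A span of $|w|$ makes prediction trivial, so we require $h<m$. If $\Sigma$ is finite, a model can be made stand-alone by running each witness in advance on all words of length at most $h$.

### 2.2 Regular Extrapolation

A learner may ask membership queries, which return $f(w)$ for a word $w$ of its choice. It may also draw examples $(w,f(w))$, with $w$ taken from an unknown distribution $D$. As in [2], the examples replace equivalence queries. Proposition 1 shows that this replacement is needed.

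**Definition 3.** *A learner is $(n,m,\varepsilon)$-correct if for every behavior $f$, every distribution $D$ on words of length at most $m$, and every core $A$ of $f$ with at most $n$ states, its model $H$ satisfies*
$$\Pr[\,w\in\operatorname{dom}A\ \text{ and }\ H(w)\ne f(w)\,]\le\varepsilon .$$
*The probability is over the examples, the learner's coins and a fresh $w\sim D$.*

The same learner must serve every core, and $D$ need not be concentrated on any of them. The *cost* of a learner is the worst-case total of its examples, membership queries and witnesses, plus the experiments for one prediction. Throughout, $n\ge2$ and $0<\varepsilon<1$.

The theorems of Sections 3 and 4 have the following consequences.

**Corollary 1 (Countable alphabets).** *Let $1\le h<m$, $r=\lceil m/h\rceil$ and $n\ge64m^2$. Among learners that output models of span $h$ and are $(n,m,1/4)$-correct over every countable alphabet, the least cost lies between $\frac16n^{r/8}$ and $4n^{5r}$.*

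**Corollary 2 (Finite alphabets).** *For finite $\Sigma$ there is an $(n,m,\varepsilon)$-correct learner with stand-alone models that needs time $(n|\Sigma|/\varepsilon)^{O(m^{2/3})}$ for learning and for each prediction. If inverting RSA, deciding quadratic residuosity modulo a composite, or factoring Blum integers is intractable, this time cannot be made polynomial in $n$, $m$ and $1/\varepsilon$, even for $|\Sigma|=2$.*

## 3 Learning from Spliced Words

Fix $1\le h<m$ and let $r=\lceil m/h\rceil\ge2$. Cut every word of length at most $m$ after each $h$-th symbol, and write it as $w=w[1]\cdots w[r]$. Trailing pieces may be empty.

**Definition 4 (Splice table).** *The splice table of a list $w_1,\dots,w_N$ has the entries*
$$T(j_1,\dots,j_r)=f\big(w_{j_1}[1]\,w_{j_2}[2]\cdots w_{j_r}[r]\big)$$
*for all pairwise distinct $j_1,\dots,j_r\in[N]=\{1,\dots,N\}$. A decoder is a deterministic procedure that maps the table to guesses $g_1,\dots,g_N$ for the values $f(w_1),\dots,f(w_N)$.*

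Given a decoder and $N\ge r$, learning and prediction proceed as follows.

1. Choose $j^*\in[N]$ uniformly at random, and fill the other places of the list with $N-1$ examples.
2. Obtain all table entries that do not involve $j^*$ by membership queries.
3. Every remaining entry has the form $f(p\,w_{j^*}[i]\,d)$ with known $p$ and $d$. Store these pairs $(p,d)$ as witnesses.
4. To predict on $w$, put $w_{j^*}=w$, complete the table by experiments, run the decoder and return $g_{j^*}$.

The model has span $h$, because an index occurs at most once in an entry. The cost is at most $N+N^r+2rN^{r-1}\le4N^r$.

For a core $A$, call an index $j$ *bad* if $w_j\in\operatorname{dom}A$ and $g_j\ne f(w_j)$.

**Lemma 1.** *If every list has at most $\varepsilon N$ bad indices, then the error probability in Definition 3 is at most $\varepsilon$.*

**Proof:** For each value of $j^*$, the completed list has distribution $D^N$. So the list, and with it the set of bad indices, is independent of $j^*$. An error occurs exactly when $j^*$ is bad. □

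The first decoder looks for finite-state structure in the table.

**Definition 5 (Explanation).** *An explanation of $T$ consists of a set $J\subseteq[N]$, states $s_j(0),\dots,s_j(r)\in[n]$ for each $j\in J$, and a map $o:[n]\to\{0,1\}$, with the following property. Whenever distinct $j_1,\dots,j_r\in J$ satisfy $s_{j_i}(i)=s_{j_{i+1}}(i)$ for all $1\le i<r$, we have*
$$T(j_1,\dots,j_r)=o(s_{j_r}(r)).$$
*The explanation claims the value $o(s_j(r))$ for each $j\in J$.*

A core $A$ with at most $n$ states yields an explanation with $J=\{j: w_j\in\operatorname{dom}A\}$. Fix a complete run on each such $w_j$, let $s_j(i)$ be its state after $i$ pieces, and let $o$ extend $\lambda$. If the states match as in Definition 5, the pieces of the runs combine to a complete run on the spliced word, so the required equation holds. All claims of this explanation are true.

**Lemma 2.** *Any two explanations of the same table make different claims for at most $r^2n^4$ indices.*

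**Proof:** Let the explanations be $(J,s,o)$ and $(J',s',o')$. For $j\in J\cap J'$ and $i\in[r]$, let the $i$-th type of $j$ be
$$\big(s_j(i-1),\,s_j(i),\,s'_j(i-1),\,s'_j(i)\big).$$
Call $j$ *rare* if, for some $i$, fewer than $r$ indices in $J\cap J'$ have the same $i$-th type as $j$. There are at most $r\cdot n^4\cdot(r-1)$ rare indices.

Suppose $j$ is not rare. Then we can choose distinct $j_1,\dots,j_r\in J\cap J'$, one after another, such that $j_i$ has the same $i$-th type as $j$. The states of this tuple match in both explanations. Hence
$$o(s_j(r))=T(j_1,\dots,j_r)=o'(s'_j(r)).\qquad\square$$

**Theorem 1 (Extrapolation of arbitrary systems).** *Let $1\le h<m$ and $r=\lceil m/h\rceil$. Over every countable alphabet there is an $(n,m,\varepsilon)$-correct learner with models of span $h$ and cost at most $4\lceil4r^2n^4/\varepsilon^2\rceil^r$.*

**Proof:** Take $N=\lceil4r^2n^4/\varepsilon^2\rceil$. The decoder starts with all indices unassigned. While some explanation contains at least $\varepsilon N/2$ unassigned indices, it takes the first such explanation in a fixed order and assigns its claims to these indices. Indices left at the end get the guess 0.

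There are at most $2/\varepsilon$ rounds. Compare the explanation used in each round with the one given by a core $A$. By Lemma 2, the round creates at most $r^2n^4$ bad indices. At the end, fewer than $\varepsilon N/2$ indices in the explanation of $A$ are unassigned. So there are at most $2r^2n^4/\varepsilon+\varepsilon N/2\le\varepsilon N$ bad indices, and Lemma 1 applies. □

This decoder uses exhaustive search. A convex relaxation avoids the search, at the price of a longer list. Call $B\subseteq[N]$ *$b$-homogeneous* if all table entries with indices from $B$ equal $b$. Subsets of such a set are again $b$-homogeneous, and so is every set with fewer than $r$ elements.

**Lemma 3.** *There is a decoder with running time $N^{O(r)}$ such that, for both $b\in\{0,1\}$, every $b$-homogeneous set contains at most $4\sqrt{rN}$ indices $j$ with $g_j\ne b$.*

**Proof:** Take a real variable $y_S$ for each $S\subseteq[N]$ with $|S|\le2r-2$, and write $y_j$ for $y_{\{j\}}$. Let $K$ be the convex set defined by three conditions:

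- $y_S=0$ whenever $S$ is not 1-homogeneous,
- the matrix $M(y)=(y_{S\cup S'})_{|S|,|S'|\le r-1}$ is positive semidefinite, and
- $0\le y_S\le y_\emptyset\le N+2$ for all $S$.

For a 1-homogeneous set $B$, define $e^B_S=1$ if $S\subseteq B$, and $e^B_S=0$ otherwise. Then $M(e^B)$ is the outer product of a vector with itself, so $e^B\in K$. With $\mu=\lceil\sqrt{rN}\,\rceil$, put
$$F(y)=\sum_{j}\min(1,y_j)-\mu\,y_\emptyset .$$
The decoder computes a point $y\in K$ at which $F$ is within 1 of its maximum. It sets $g_j=1$ exactly if $y_j\ge1/2$.

*Running time.* The free coordinates are the 1-homogeneous sets of size at most $2r-2$. The vectors $e^B$ for these sets form a unitriangular basis of the coordinate space. Thus $K$ is bounded and contains a known full-dimensional simplex, spanned by these vectors and 0. Positive semidefiniteness has an exact polynomial-time separation procedure, and $F$ is concave and piecewise linear. So the ellipsoid method [10] finds such a rational point $y$ in time $N^{O(r)}$.

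*1-homogeneous sets.* Since $F(y)\ge F(0)-1=-1$, we have
$$y_\emptyset\le(N+1)/\mu. \tag{1}$$
Let $B$ be 1-homogeneous, and let $k$ of its members have $y_j<1/2$. By (1), $y+e^B\in K$. Moreover, $F(y+e^B)\ge F(y)+k/2-\mu$. Near-optimality of $y$ gives $k\le2\mu+2\le4\sqrt{rN}$.

*0-homogeneous sets.* Consider polynomials of degree at most $2r-2$ in $x_1,\dots,x_N$, reduced by $x_j^2=x_j$. Let $E$ be the linear functional with $E(\prod_{j\in S}x_j)=y_S$. As $M(y)$ is positive semidefinite, $E(q^2)\ge0$ for every $q$ of degree at most $r-1$.

Let $B$ be 0-homogeneous and let $X=\sum_{j\in B}x_j$. Let $\pi$ be the real polynomial of degree at most $r-1$ with $\pi(k)=\sqrt{r-1-k}$ for $k=0,\dots,r-1$. Then
$$R=r-1-X-\pi(X)^2$$
vanishes on the indicator vector of every subset of $B$ with fewer than $r$ elements. By Möbius inversion, every monomial of $R$ corresponds to a set $S\subseteq B$ with $|S|\ge r$. Such a set supports a table entry 0, so it is not 1-homogeneous and $y_S=0$. Hence $E(R)=0$, and
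$$\sum_{j\in B}y_j=(r-1)y_\emptyset-E(\pi(X)^2)\le(r-1)y_\emptyset .$$
By (1), at most $2(r-1)(N+1)/\mu\le4\sqrt{rN}$ members of $B$ have $y_j\ge1/2$. □

**Theorem 2 (Complexity).** *Let $1\le h<m$ and $r=\lceil m/h\rceil$, and count the handling of a symbol as one step. Over every countable alphabet there is an $(n,m,\varepsilon)$-correct learner with models of span $h$ that needs time $m\,(n/\varepsilon)^{O(r^2)}$ for learning and for each prediction.*

**Proof:** Use the decoder of Lemma 3 with $N=\lceil16rn^{2r}/\varepsilon^2\rceil$. In the explanation given by a core, group the indices by the sequence $s_j(1),\dots,s_j(r)$. There are at most $n^r$ groups. Each is $b$-homogeneous, where $b$ is the common value of $f(w_j)$ on the group. So there are at most $4n^r\sqrt{rN}\le\varepsilon N$ bad indices, and Lemma 1 applies. The time is $m\,N^{O(r)}$. □

In particular, for sessions of bounded length, the single-symbol witnesses of [12] suffice to learn in polynomial time, whatever the system does outside its cores.

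The upper bound in Corollary 2 follows as well. For $m\le3$, tabulate $f$. Otherwise take $h=\lceil m^{2/3}\rceil<m$, so that $r\le\lceil m^{1/3}\rceil$. Running every witness in advance on the at most $(|\Sigma|+1)^h$ possible pieces makes the model stand-alone.

## 4 An Example: A Protocol with Hidden Checksums

In this section we describe a protocol that forces every learner to splice at many places at once. A session consists of $t$ blocks of $\ell$ symbols from a finite alphabet $\Sigma$. The protocol has three ingredients.

- A *verdict* $\beta:\Sigma^\ell\to\{0,1\}$ is computed by a layered deterministic automaton with at most $v$ states per position.
- There is a set $G\subseteq\Sigma^\ell$ of *genuine* blocks. For a prime $P$, let $e(u)\in\mathbb F_P^{\Sigma\times[\ell]}$ be the vector with a 1 at $(a,i)$ if $a$ is the $i$-th symbol of $u$, and 0 elsewhere. We require $G$ to be *closed*: if $e(u)$ lies in the span of $e(G)$, then $u\in G$.
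- The *checksums* $c=(c_1,\dots,c_t)$ are independent, uniformly random linear forms that vanish on $e(G)$.

A session $u_1\cdots u_t$ is *legal* if $c_i(e(u_i))=0$ for all $i$ and all blocks have the same verdict.

Define a fallback behavior $f_0$. On a session that contains a genuine block, it returns the verdict of the first such block. On all other words it returns 0. The actual system $f_c$ returns the common verdict on legal sessions and follows $f_0$ elsewhere.

The legal sessions are the domain of a deterministic core of $f_c$ with at most $2Pvt\ell$ states. This core stores the position, the running checksum, the state of the verdict automaton and the first verdict. For $u\in G$, the session $u^t$ is legal for every $c$, and $f_c(u^t)=f_0(u^t)=\beta(u)$.

The behavior $f_c$ also arises from a single uncontrollable parameter. Give each symbol an extra bit. Let the system output the core's value where this is defined, and otherwise the bit of the last symbol (0 on the empty word). This is a deterministic finite automaton with at most $2n+2$ states, where $n$ is the size of the core. A wrapper that sets each bit to the value of $f_0$ on the input so far turns it into $f_c$.

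**Lemma 4.** *Consider an algorithm that asks at most $C$ membership queries and whose other inputs are independent of $c$. Its runs with $f_c$ and with $f_0$ coincide, except with probability at most $CP^{-t}$.*

**Proof:** If $f_c(w)\ne f_0(w)$, then $w$ is legal and has no genuine block. For a block $u_i\notin G$, closedness makes $c_i(e(u_i))$ uniform in $\mathbb F_P$. So a fixed word distinguishes $f_c$ from $f_0$ with probability at most $P^{-t}$. The queries in the run with $f_0$ are independent of $c$, and a union bound over them proves the claim. □

**Theorem 3 (Lower bound on experiments).** *Let $1\le h<m$, $n\ge8m$ and $t=\lfloor m/(h+1)\rfloor$. Over a suitable finite alphabet, every $(n,m,1/4)$-correct learner with models of span $h$ has cost at least $\frac16(n/8m)^t$. This holds even if $D$ is promised to be concentrated on the domain of a deterministic core with at most $n$ states.*

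**Proof:** By Bertrand's postulate there is a prime $P$ with $n/8m\le P\le n/4m$. Let $\ell=h+1$ and $\Sigma=[mP^t]\times[\ell]$. Call the first component of a symbol its *identifier*. The genuine blocks are
$$u_\kappa=(\kappa,1)(\kappa,2)\cdots(\kappa,\ell),\qquad \kappa\in[mP^t].$$
Their vectors have disjoint supports. A vector in their span is constant on each support and zero elsewhere, so $G$ is closed.

Choose independent random bits $b_\kappa$. Let the verdict of a block be $b_\kappa$, where $\kappa$ is the identifier of its first symbol. Then $v=2$, and the core has at most $4Pm\le n$ states. Let $D$ be uniform on the sessions $u_\kappa^t$.

Let the learner have cost $C$. Run it and its model with $f_0$, stopping with prediction 0 if the cost would exceed $C$. Each example or query depends on at most one bit $b_\kappa$. Let $Z$ contain the identifiers of the bits used during learning, and all identifiers in witnesses $(p,d)$ with $|pd|\le m$. Then $|Z|\le mC$. The test word $u_\kappa^t$ is drawn independently, so $\kappa\in Z$ has probability at most $CP^{-t}$.

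Suppose $\kappa\notin Z$. An experiment of length $t\ell$ then contains at most $h$ symbols with identifier $\kappa$, so it does not contain $u_\kappa$. Experiments of other lengths return 0. Flipping $b_\kappa$ therefore changes neither the learning phase, nor $Z$, nor the prediction, but it flips the correct answer. In this case the prediction is wrong with probability $1/2$.

By Lemma 4, the error with $f_c$, averaged over $b$ and $c$, is at least
$$\tfrac12(1-CP^{-t})-CP^{-t}.$$
This must be at most $1/4$, which gives $C\ge P^t/6$. □

Corollary 1 now follows. For $n\ge64m^2$ and $\varepsilon=1/4$, Theorem 1 uses $N=64r^2n^4\le n^5$. For the lower bound we have $n/8m\ge\sqrt n$, and $m<(t+1)(h+1)\le4th$ gives $r\le4t$.

Over a small alphabet, the obstacle is computation time. Recall that a width-5 branching program of length $L$ has five states and reads one prescribed variable in each of its $L$ steps.

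**Theorem 4 (Lower bound for two symbols).** *Suppose a learner over $\{0,1\}$ with stand-alone models is $(20m,m,\varepsilon)$-correct, and needs time $\tau(m,\varepsilon)$ for learning and one prediction. Let $m=tkL$. Then width-5 branching programs of length $L$ in $k$ variables can be predicted from examples and membership queries, under every distribution, with error at most $\varepsilon+\tau(m,\varepsilon)2^{-t}$ and in time polynomial in $m$ and $\tau(m,\varepsilon)$.*

**Proof:** Let $\varphi$ be the function of the unknown program. Take $P=2$, $\ell=kL$ and $G=\{x^L:x\in\{0,1\}^k\}$. Every vector in the span of $e(G)$ has equal coordinates at $(a,i)$ and $(a,i+k)$, so $G$ is closed.

Compute the verdict of a block by running the program, reading the variable for step $s$ from the $s$-th group of $k$ symbols. Then $v=5$, the core has at most $20m$ states, and $\beta(x^L)=\varphi(x)$.

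Turn each example $(x,\varphi(x))$ into $(x^{Lt},\varphi(x))$. Answer the learner's queries according to $f_0$, which takes at most one query to $\varphi$ each. Predict $H(x^{Lt})$ on a fresh $x$, stopping the simulation after $\tau(m,\varepsilon)$ steps. With $f_c$ in place of $f_0$, the error would be at most $\varepsilon$ for every $c$, because all words $x^{Lt}$ are legal. By Lemma 4, using $f_0$ adds at most $\tau(m,\varepsilon)2^{-t}$. □

Every Boolean formula has an equivalent width-5 branching program of polynomial length [6]. If $\tau$ is polynomial, then some $t=O(\log(kL/\varepsilon))$ makes the error at most $2\varepsilon$. Boolean formulas would then be predictable with membership queries in polynomial time. Angluin and Kharitonov [3] proved this impossible under each of the three assumptions in Corollary 2, which completes the proof of that corollary.

Finally, random examples cannot be replaced by the arbitrary counterexamples used in [12].

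**Proposition 1.** *Let $1\le h<m$ and $\Sigma=\mathbb N\times[m]$. For every deterministic learner that asks membership queries and proposes models of span $h$, there is a behavior with a deterministic core of $2m+1$ states such that a teacher can refute every proposed model by a word from the core's domain.*

**Proof:** For a bit sequence $b$, let $f$ return $b_{\min_i\kappa_i}$ on words of the form $(\kappa_1,1)\cdots(\kappa_m,m)$, and 0 on all other words. The words of this form in which all $b_{\kappa_i}$ agree are the domain of a deterministic core with $2m+1$ states.

The teacher fixes $b$ one initial segment at a time. For each query or proposed model, it extends the segment by zeros until it covers all identifiers in the query or in the witnesses. Given a model, it takes the first unfixed identifier $\kappa$ and the word $w=(\kappa,1)\cdots(\kappa,m)$.

Every experiment of length $m$ that the model runs on input $w$ contains a symbol from a witness, whose identifier is smaller than $\kappa$. Thus the prediction depends only on bits already fixed. The teacher gives $b_\kappa$ the opposite value and returns $w$. □

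## 5 Conclusion

We have shown that the finite-state parts of an arbitrary fixed behavior can be predicted from random examples and witnesses, without knowing where those parts end. For $n\ge64m^2$ and error $1/4$, the cost over unrestricted alphabets is $n^{\Theta(m/h)}$. The lower bounds also show how much the control over concrete inputs in [12] matters. If the learner can set the extra bit in our example, it faces an ordinary finite automaton. If the wrapper sets it, polynomial-time learning is impossible under standard cryptographic assumptions.

Three gaps remain. Our models are predictors rather than automata. The running time in Theorem 2 has exponent $O((m/h)^2)$, while the optimal cost has exponent $\Theta(m/h)$. Finally, we do not know whether the exponent $2/3$ for finite alphabets is optimal. An efficient decoder for the short lists of Theorem 1 would lower it to $1/2$.
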